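\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\CM}{\mathcal{M}}
\newcommand{\R}{\mathbf{R}}

\title{A Short Proof of the Arrow--Hurwicz Theorem\\ for Fisher Markets with Earning or Utility Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Devanur, Jain, Mai, Vazirani and Yazdanbod extended the Arrow--Hurwicz theorem to linear Fisher markets with earning limits ($\CM_1$) and with utility limits ($\CM_2$). We give a shorter proof of both halves of their theorem:
\begin{itemize}
\item Each half follows by summing one inequality over the buyers. There is no classification of goods, no splitting of buyers, no decomposition of money flows and no convex duality.
\item Strictness is read off from the same inequality. Ties and zero prices are allowed.
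\item The proof for $\CM_2$ also covers Leontief, CES and all other utilities that are homogeneous of degree one.
\end{itemize}
\end{abstract}

\section{Introduction}

In an exchange economy with weak gross substitutes (WGS), the excess demand at a non-equilibrium price defines a hyperplane that separates this price from all equilibrium prices \citep{ABH,AH}. \citet{DJMVY} proved such a theorem for two variants of the linear Fisher market: $\CM_1$, where each seller stops selling at an earning limit, and $\CM_2$, where each buyer stops buying at a utility limit. In either market, if $p$ is an equilibrium price, $q$ is not, and $f_q$ is the excess demand at $q$, then
\[
 f_q\cdot p>\Delta_q:=f_q\cdot q .
\]
This generalized Arrow--Hurwicz theorem (Section 8 of their paper) supplies the separation oracle for their ellipsoid algorithm. It is the theorem we reprove. The two markets have been studied further \citep{Cole,GHM,BGHM}, but we know of no other proof in the literature.

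The original proof passes from $p$ to $q$ in two phases. For $\CM_1$, it sorts the goods into four classes, estimates each class separately, and then decomposes the change in spending into transfers between pairs of goods. For $\CM_2$, it first proves a lemma comparing maximal and optimal spendings. It then splits every buyer into single-good buyers, follows their spending through a case analysis, and again decomposes the change into transfers. In both markets the case of equality is left to the reader.

We compare whole bundles instead. All we need to know about a buyer is the least price she must pay for a unit of utility. In $\CM_2$, this lets us compare her demands at $p$ and at $q$ directly, with no intermediate phase. In $\CM_1$, we retain one idea of \citet{DJMVY}, that of holding the equilibrium spending fixed while prices move. Their transfers are replaced by the remark that the resulting bundle is affordable, and their four classes by the remark that $t\mapsto\min(t,c)$ is nondecreasing.

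These comparisons are of a classical kind. The one for $\CM_1$ is the revealed preference argument behind the compensated law of demand. The one for $\CM_2$ is the law of demand for homothetic preferences \citep[Section 4.C]{MWG}, which we show survives a utility limit. Both are proved below, and no outside result is used.

For Fisher markets without limits there is another known route: the excess supply is a subgradient of the dual Eisenberg--Gale objective \citep{CCD,DJMVY,GVG}. To follow it in $\CM_2$, one would have to construct the corresponding convex function, find its subgradients and identify its minimizers. In $\CM_1$ there is in general no such convex function of the prices. With one good, total budget $1$ and earning limit $2$, the excess supply at price $q\ge2$ is $1/q$, which is decreasing.

\section{Models}
\label{sec:models}

There are $n$ divisible goods, one unit of each. Buyer $i$ has a budget $m_i>0$ and a utility $u_i(w)=\sum_j u_{ij}w_j$ for bundles $w\in\R_+^n$. Here $u_{ij}\ge0$, and as usual each buyer values at least one good. Prices are vectors in $\R_+^n$, and a positive number divided by $0$ is read as $\infty$.

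At prices $q$, a unit of utility costs buyer $i$
\[
 \lambda_i(q)=\min_{j:\,u_{ij}>0} q_j/u_{ij},
\]
the inverse of her maximum bang-per-buck. Since $q_j\ge\lambda_i(q)u_{ij}$ for every $j$,
\begin{equation}\label{eq:cost}
 q\cdot w\ \ge\ \lambda_i(q)\,u_i(w)\qquad\text{for every bundle } w.
\end{equation}
Borrowing a term from \citet{GHM}, we call $w$ \emph{thrifty} for $i$ at $q$ if equality holds. This happens exactly when $w$ contains only goods with $q_j=\lambda_i(q)u_{ij}$. Every utility level is attained by some thrifty bundle.

In $\CM_1$, seller $j$ has an earning limit $c_j>0$ and supplies $s_j(q)=\min(1,c_j/q_j)$. The value of this supply is $\min(q_j,c_j)$. A buyer \emph{demands} any affordable bundle of maximum utility. Such a bundle exists if and only if $\lambda_i(q)>0$, and by \eqref{eq:cost} it is thrifty and costs exactly $m_i$.

In $\CM_2$, the supply is $s_j(q)=1$, and buyer $i$ has a utility limit $d_i>0$. She maximizes her utility subject to her budget and her limit, and pays as little as possible for it. By \eqref{eq:cost},
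\begin{equation}\label{eq:demand}
 i\text{ demands } w\text{ at }q
 \iff
 w\text{ is thrifty at }q\ \text{ and }\ u_i(w)=\min\bigl(d_i,\ m_i/\lambda_i(q)\bigr).
\end{equation}

In both models, an \emph{excess demand vector} at $q$ is any vector $f_q=\sum_i y_i-s(q)$, where $y_i$ is a bundle demanded by $i$ at $q$. Ties may be broken arbitrarily. We call $p$ an \emph{equilibrium price} if some choice of demanded bundles $x_i$ oversells no good and clears every good of positive price, that is,
\[
 f_p\le0\qquad\text{and}\qquad f_p\cdot p=0 .
\]

\section{The Arrow--Hurwicz Theorem for the Two Markets}

Throughout this section, $x_i$ is the bundle of buyer $i$ in an equilibrium with prices $p$, and $y_i$ is the bundle she demands in the given excess demand vector $f_q$. We write $\alpha_i=\lambda_i(p)$ and $\beta_i=\lambda_i(q)$. For each market we show that $f_q\cdot(p-q)\ge0$, and that equality makes $q$ an equilibrium price.

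\subsection{Market $\CM_1$: Earning limits}

\begin{theorem}\label{thm:one}
In $\CM_1$ with linear utilities, suppose that $p$ is an equilibrium price and $q$ is not. Then every excess demand vector $f_q$ at $q$ satisfies $f_q\cdot p>f_q\cdot q$.
\end{theorem}

\begin{proof}
Demands exist at $q$, so a good with $q_j=0$ is valued by nobody. It then has $p_j=0$ too and can be ignored. So assume that all $q_j>0$.

Let $z_{ij}=p_jx_{ij}/q_j$ be the amount of good $j$ that $i$'s equilibrium spending buys at prices $q$. Then $q\cdot z_i=m_i=q\cdot y_i$. Thus $z_i$ is affordable at $q$, and $u_i(y_i)\ge u_i(z_i)$. Also, $z_i$ contains only goods that occur in $x_i$, so it is thrifty at $p$. By \eqref{eq:cost},
\begin{equation}\label{eq:buyer1}
 p\cdot y_i\ \ge\ \alpha_iu_i(y_i)\ \ge\ \alpha_iu_i(z_i)\ =\ p\cdot z_i ,
\end{equation}
and hence $(p-q)\cdot y_i\ge(p-q)\cdot z_i$. Seller $j$ earns $\min(p_j,c_j)$ in equilibrium, so $\sum_i z_{ij}=\min(p_j,c_j)/q_j$. Summing over the buyers gives
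\begin{equation}\label{eq:sum1}
 f_q\cdot(p-q)\ \ge\ \Bigl(\sum_i z_i-s(q)\Bigr)\cdot(p-q)
 \ =\ \sum_j\frac{\min(p_j,c_j)-\min(q_j,c_j)}{q_j}\,(p_j-q_j).
\end{equation}
Every term on the right is nonnegative, since $t\mapsto\min(t,c_j)$ is nondecreasing.

Suppose that $f_q\cdot(p-q)=0$. Then \eqref{eq:buyer1} is tight for every $i$. As $\alpha_i>0$, we get $u_i(z_i)=u_i(y_i)$, so $i$ demands $z_i$ at $q$. Every term on the right of \eqref{eq:sum1} vanishes as well, so $\min(p_j,c_j)=\min(q_j,c_j)$ for all $j$, that is, $\sum_i z_i=s(q)$. Thus $q$ is an equilibrium price with allocation $z$, a contradiction.
\end{proof}

\subsection{Market $\CM_2$: Utility limits}

\begin{theorem}\label{thm:two}
In $\CM_2$ with linear utilities, suppose that $p$ is an equilibrium price and $q$ is not. Then every excess demand vector $f_q$ at $q$ satisfies $f_q\cdot p>f_q\cdot q$.
\end{theorem}

\begin{proof}
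Apply \eqref{eq:cost} to $p\cdot y_i$ and $q\cdot x_i$, and use the equalities $p\cdot x_i=\alpha_iu_i(x_i)$ and $q\cdot y_i=\beta_iu_i(y_i)$. This gives
\begin{equation}\label{eq:buyer2}
 (p-q)\cdot(y_i-x_i)\ \ge\ (\alpha_i-\beta_i)\bigl(u_i(y_i)-u_i(x_i)\bigr)\ \ge\ 0 .
\end{equation}
The second inequality holds because, by \eqref{eq:demand}, the demanded utility is a nonincreasing function of $\lambda_i$. Since $f_q=f_p+\sum_i(y_i-x_i)$, with $f_p\cdot p=0$ and $f_p\le0$,
\[
 f_q\cdot(p-q)\ =\ \sum_i(p-q)\cdot(y_i-x_i)\ -\ f_p\cdot q\ \ge\ 0 .
\]

Suppose that $f_q\cdot(p-q)=0$. Then $f_p\cdot q=0$, and \eqref{eq:buyer2} is tight for every $i$. Tightness of its first inequality makes $x_i$ thrifty at $q$. Tightness of the second gives $u_i(x_i)=u_i(y_i)$; when $\alpha_i=\beta_i$, this follows from \eqref{eq:demand}. So $i$ demands $x_i$ at $q$. As $f_p\le0$ and $f_p\cdot q=0$, the price $q$ is an equilibrium price with allocation $x$, a contradiction.
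\end{proof}

\paragraph{Leontief and CES utilities.}
This proof uses linearity only through \eqref{eq:cost} and \eqref{eq:demand}. Let $u_i:\R_+^n\to\R_+$ be any nonzero function with $u_i(tw)=t\,u_i(w)$ for all $t\ge0$, and put $\lambda_i(q)=\inf\{q\cdot w: u_i(w)=1\}$. By scaling, the infimum cost of utility level $v$ is $\lambda_i(q)v$. This gives \eqref{eq:cost}. It also shows that the supremum of the feasible utilities is $\min(d_i,m_i/\lambda_i(q))$, and that a bundle is cheapest for its utility exactly when it is thrifty. This gives \eqref{eq:demand}. Hence Theorem~\ref{thm:two} holds for all such utilities, at every price $q$ where demands exist.

\section{Discussion}

The proof for $\CM_1$ holds the equilibrium spending fixed, and the proof for $\CM_2$ holds the equilibrium allocation fixed. The two theorems do not extend to markets with both kinds of limits, where \citet{GHM} showed that the equilibria can form a non-convex set. The inequality already fails with one buyer and one good. Take $u_{11}=m_1=c_1=1$ and $d_1=1/2$. Then $p=2$ is an equilibrium price, while $q=1$ gives $f_q\cdot(p-q)=-1/2$.

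\citet{DJMVY} also asked about an extension to all WGS utilities. For $\CM_1$ this is not possible. Take two goods with $c_1=c_2=1$, and one buyer with budget $2$ and utility $2w_1^{1/2}+3w_2^{1/3}$. Her demand at $q$ is $\bigl((\mu q_1)^{-2},(\mu q_2)^{-3/2}\bigr)$, where the multiplier $\mu>0$ is fixed by the budget equation
\[
 \mu^{-2}q_1^{-1}+\mu^{-3/2}q_2^{-1/2}=2 .
\]
Raising one price lowers $\mu$ and so raises the demand for the other good. Thus WGS holds. A price $q\ge(1,1)$ is an equilibrium price exactly when both terms on the left equal $1$, that is, when $q_1^3=q_2^2$. So $p=(1,1)$ and $p'=(4,8)$ are equilibrium prices, and their midpoint $q$ is not. The numbers $f_q\cdot(p-q)$ and $f_q\cdot(p'-q)$ sum to zero, so they cannot both be positive. We have not addressed non-homogeneous WGS utilities in $\CM_2$.

\end{document}
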